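\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\wt}[1]{\widetilde{#1}}

\title{One Loner Too Many:\\ Nonnegative Matrix Factorization Just Beyond Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonnegative matrix $M$ of rank $r$ has at least $r$ \emph{loners}: rows that are not nonnegative combinations of the other rows. When there are exactly $r$, the matrix is separable, and an algorithm of Arora, Ge, Kannan and Moitra finds a nonnegative factorization of inner-dimension $r$ in polynomial time. We ask what happens when there are $r+1$.

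The mildest case is a matrix whose rows satisfy the single relation $M^1+M^2=M^3+M^4$ and no other. We prove that this case is already as hard as the general one:
\begin{enumerate}
\item Deciding whether the factorization exists is $\ER$-complete, even if the columns also satisfy just one such relation. In particular, it is $\ER$-complete to decide whether an $n\times n$ matrix has nonnegative rank less than $n$.
\item Under the Exponential Time Hypothesis, the running time on $(r+1)\times m$ matrices must have exponent $\Omega(r^2)$. This matches the known algorithm for arbitrary matrices.
\item Even when an exact and well-conditioned factorization exists, it is NP-hard to fit every row to within a small constant $\ell_1$ error.
\end{enumerate}
These results come from a dichotomy. Fix any cone to which the dependent rows are confined. Either that cone lets them be factored on their own, and then every instance is solvable, or all three hardness results hold. For the relation above, the transition occurs when the entrywise ratios between $M^1$ and $M^2$, and between $M^3$ and $M^4$, are allowed to exceed $1+\sqrt2$.
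\end{abstract}

\section{Introduction}

A \emph{nonnegative matrix factorization} (NMF) of an $n\times m$ matrix $M$ is a product $M=AW$ of entrywise nonnegative matrices. The number of columns of $A$ is its \emph{inner-dimension}, and the least possible inner-dimension is the \emph{nonnegative rank} of $M$. Following Arora, Ge, Kannan and Moitra \cite{AGKM}, we call the factorization \emph{simplicial} if its inner-dimension equals $r=\rank(M)$. The Simplicial Factorization (SF) problem asks whether one exists. Vavasis \cite{Vav} proved that SF is NP-hard. The authors of \cite{AGKM} solved it in time $(nm)^{O(r^2)}$ and showed that time $(nm)^{o(r)}$ would refute the Exponential Time Hypothesis (ETH). Moitra \cite{Moi} later obtained exponent $O(r^2)$ for general NMF. Shitov \cite{Shi16} proved that general NMF is complete for $\ER$, the class of problems that reduce to the existential theory of the reals.

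The best-known escape from this hardness is the \emph{separability} condition of Donoho and Stodden \cite{DS}. The algorithm of \cite{AGKM} for it rests on one notion. Ignoring zero rows and rescaled copies, a row of $M$ is a \emph{loner} if it is not a nonnegative combination of the other rows. Loners can be found by linear programming, and deleting the remaining rows does not affect the nonnegative rank. There are always at least $r$ loners. If there are exactly $r$, they can serve as the rows of $W$.

A large literature extends this algorithm to matrices that are close to separable \emph{in norm} (e.g.\ \cite{BRRT,Gil,GV}). But the algorithm also suggests a second, combinatorial measure of distance from separability, which to our knowledge has not been studied.

\begin{question}\label{q:one}
Can a simplicial factorization be computed efficiently when the number of loners is $r+1$, or $r+O(1)$?
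\end{question}

There is reason to hope so. The reductions in \cite{Vav} and \cite{AGKM} use one planar gadget for each choice they encode, and every gadget adds its own linear dependencies, so the number of extra loners grows with the instance. With $r+1$ loners there is a single dependency. It has at least two rows on each side, since otherwise some row would not be a loner. The smallest possibility is therefore a parallelogram,
\begin{equation}\label{eq:par}
M^1+M^2=M^3+M^4 .
\end{equation}
If rows are words and columns are documents, this says that in every document one pair of words is used exactly as often as another pair. The other $r-3$ words are linearly independent of everything.

There is an obvious algorithm for such a matrix: factor the dependent rows by themselves, and make each remaining row a row of $W$. If it fails, a factorization may still exist, because pieces of the independent rows may be reused to build the dependent ones.

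\begin{question}\label{q:two}
Is there any condition on the dependent rows that makes SF tractable, other than one under which the obvious algorithm succeeds?
\end{question}

\subsection{Our Results}

We answer both questions in the negative, taking a condition on the dependent rows to mean a cone in which their columns must lie. Write $\cone(N)$ for the set of nonnegative combinations of the columns of $N$.

\begin{definition}[core]
Let $N$ be a nonnegative $s\times t$ matrix. We say that $N$ is a \emph{core} of the nonnegative $n\times m$ matrix $M$ if, after reordering the rows of $M$,
\begin{enumerate}
\item[(i)] every column of the submatrix formed by the top $s$ rows lies in $\cone(N)$, and
\item[(ii)] $\rank(M)=\rank(N)+(n-s)$.
\end{enumerate}
\end{definition}

Thus the linear dependencies among the rows of $M$ are exactly those among the rows of $N$. Condition (i) lets us impose inequalities on the dependent rows as well. Throughout, cores are fixed rational matrices and only $M$ is part of the input.

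\begin{theorem}\label{thm:dich}
Consider the matrices $M$ such that $N$ is a core of $M$ and $\wt N$ is a core of $M^T$. If $N$ or $\wt N$ has a simplicial factorization, then so does every such $M$. Otherwise SF is $\ER$-complete on these matrices.
\end{theorem}

The proof embeds an arbitrary instance of general NMF, and works over every subfield of $\mathbb R$. For the parallelogram it gives the following.

\begin{corollary}\label{cor:full}
It is $\ER$-complete to decide whether an $n\times n$ nonnegative matrix has nonnegative rank less than $n$. This holds even for matrices of rank $n-1$ whose rows satisfy \eqref{eq:par} and whose columns satisfy the same relation. Some rational matrix of this kind has nonnegative rank $n-1$ over $\mathbb R$ and $n$ over $\mathbb Q$.
\end{corollary}

In the universality theorem of \cite{Shi16} the inner-dimension may exceed the rank, and the case of equality is left open there. Corollary~\ref{cor:full} gives $\ER$-completeness in that case with only one redundant row and one redundant column. With one fewer on either side, the answer is always yes.

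Next we fix the rank and let the number of columns grow. Let $|M|$ be the bit length of $M$.

\begin{theorem}\label{thm:eth}
Suppose $N$ has no simplicial factorization. Under ETH there is a $\delta>0$ such that, for every sufficiently large $r$, SF on matrices with rank $r$ and core $N$ cannot be decided in time $O(|M|^{\delta r^2})$.
\end{theorem}

The best published lower bound we know on the exponent is the $\Omega(r)$ of \cite{AGKM}, for unrestricted matrices. Theorem~\ref{thm:eth} shows that their $(nm)^{O(r^2)}$ algorithm is optimal, up to the constant in the exponent, already on matrices with $r+1$ rows.

The separable algorithm also tolerates noise. Normalize all rows to unit $\ell_1$ norm, and call $W$ \emph{$\alpha$-robust simplicial} if each row has $\ell_1$ distance at least $\alpha$ from the convex hull of the others. Given a separable matrix with such a $W$, perturbed by $\epsilon\ll\alpha^2$ in each row, the algorithm of \cite{AGKM} fits every row to within $O(\epsilon/\alpha)$. One extra loner rules out any such guarantee, even with no noise and constant $\alpha$.

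\begin{theorem}\label{thm:gap}
Suppose $N$ has no simplicial factorization. There are constants $\alpha,c>0$ such that, for a matrix $M$ with rank $r$, core $N$ and $r+1$ columns, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item $M$ has a simplicial factorization in which $W$ is $\alpha$-robust simplicial;
\item for all nonnegative $A,W$ of inner-dimension $r$, some row has $\norm{M^i-(AW)^i}_1>c\norm{M^i}_1$.
\end{itemize}
\end{theorem}

Because the core is arbitrary, we can locate the exact point at which a parallelogram becomes hard.

\begin{corollary}\label{cor:thr}
Let $\rho>1$ be rational or $\infty$. Consider the nonnegative matrices whose only row dependency is \eqref{eq:par}, in which $M^1$ and $M^2$ are within a factor $\rho$ of each other in every entry, and so are $M^3$ and $M^4$. If $\rho<1+\sqrt2$, every such matrix has a simplicial factorization. If $\rho>1+\sqrt2$, then SF is $\ER$-complete on these matrices and the conclusions of Theorems~\ref{thm:eth} and~\ref{thm:gap} hold for them.
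\end{corollary}

All three reductions use one gadget. Its closest relative is the variable gadget of Shitov \cite{Shi16,Shi17}, a small block that turns entries of a matrix into an unknown and is attached anew for each unknown. We can afford only one block on each side. So we hide the instance in a triangular matrix, which has no dependencies but has many simplicial factorizations. A single copy of the core then forces many prescribed entries of $W$ to vanish at once. Our use of a $k$-SUM problem for the ETH bound follows \cite{AGKM} and P\u{a}tra\c{s}cu and Williams \cite{PW}. We make $k^2$ choices with $O(k)$ rows by storing them in a $k\times k$ block of $A$.

Section~\ref{sec:core} treats the easy side of the dichotomy and describes the gadget. Sections~\ref{sec:er}, \ref{sec:eth} and~\ref{sec:noise} prove Theorems~\ref{thm:dich}, \ref{thm:eth} and~\ref{thm:gap}. As in \cite{AGKM}, $M_i$ is a column and $M^j$ is a row. We write $M(i,c)$ for an entry, and call the rank-one matrix $A_lW^l$ the $l$th \emph{term} of $AW$.

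\section{Cores}\label{sec:core}

\subsection{The Easy Case}

\begin{lemma}\label{lem:easy}
If $N$ is a core of $M$ and $N$ has a simplicial factorization, then so does $M$.
\end{lemma}

\begin{proof}
Let $N=A_0W_0$ be simplicial. By (i) the top rows of $M$ equal $NY$ for some nonnegative $Y$. If $R$ denotes the other rows, then
\[
M=\begin{pmatrix}A_0&0\\0&I\end{pmatrix}\begin{pmatrix}W_0Y\\R\end{pmatrix}.
\]
By (ii) the inner-dimension is $\rank(M)$.
\end{proof}

Applied to $M$ or $M^T$, this proves the first half of Theorem~\ref{thm:dich}.

For $0<a\le1$, let $N(a)$ be the $4\times4$ matrix of rank $3$ with columns
\[
(1+ax,\;1-ax,\;1+ay,\;1-ay)^T,\qquad x,y\in\{-1,1\}.
\]
Its cone consists of the nonnegative vectors $v$ such that $v_1+v_2=v_3+v_4$ and each of the pairs $(v_1,v_2)$, $(v_3,v_4)$ is within a factor $\rho=(1+a)/(1-a)$. So the matrices in Corollary~\ref{cor:thr} are exactly those with core $N(a)$.

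The matrix $N(1)$ has no simplicial factorization: it has eight nonzero entries, and a term can cover at most two of them. In general $N(a)$ has one if and only if a triangle fits between the squares $[-a,a]^2$ and $[-1,1]^2$. It is known that this happens if and only if $(1+a)^2\le2$ \cite{FP,KRS}, that is, $\rho\le1+\sqrt2$. Corollary~\ref{cor:thr} therefore follows from Lemma~\ref{lem:easy} and the three theorems.

\subsection{The Gadget}

From now on $N$ is an $s\times t$ matrix of rank $d$ with no simplicial factorization. Let $F$ consist of $d$ linearly independent columns of $N$. Let $g$ be a positive integer multiple of the sum of the columns of $F$, large enough that $g-N_j\in\cone(F)$ for all $j$. Then
\begin{equation}\label{eq:fill}
\lambda g-\sum_j\theta_jN_j\in\cone(F)\qquad\text{whenever }\theta_j\ge0\text{ and }\sum_j\theta_j\le\lambda .
\end{equation}
We attach the gadget to a nonnegative matrix $U$ by forming
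\begin{equation}\label{eq:gadget}
M=\begin{pmatrix}F&G\\0&U\end{pmatrix},
\end{equation}
where $G$ has its columns in $\cone(N)$. Column operations clear $G$, so $\rank(M)=d+\rank(U)$. If the rows of $U$ are linearly independent, $N$ is a core of $M$.

The idea is that only $d$ terms are available to the top rows alone, and $d$ terms cannot produce all the columns of $N$. The top rows must therefore borrow a term from $U$. A borrowed term has to vanish wherever $G$ does.

\begin{lemma}\label{lem:sound}
In any simplicial factorization of the matrix \eqref{eq:gadget}, there are $d$ terms that vanish outside the top $s$ rows, and the remaining terms restrict to a simplicial factorization of $U$. Moreover, suppose $G_{c_j}=N_j$ for $j=1,\dots,t$. Then for some $j$ one of the remaining terms $l$ has $W(l,c_j)>0$, and $W(l,c)=0$ for every $c$ with $G_c=0$.
\end{lemma}

\begin{proof}
Let $E$ be the set of terms $l$ for which $W^l$ is nonzero on the first $d$ columns. These terms produce $F$, so $|E|\ge d$. They vanish outside the top rows, because those $d$ columns do. The other terms must produce $U$, so there are at least $\rank(U)$ of them. Both bounds are therefore tight.

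If only terms of $E$ contributed to the top rows in columns $c_1,\dots,c_t$, we would have a nonnegative factorization of $N$ of inner-dimension $d$. So there are $j$ and $l\notin E$ such that $W(l,c_j)>0$ and $A_l$ is nonzero on the top rows. By nonnegativity, $W(l,c)=0$ whenever $G_c=0$.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $U=AW$ be a simplicial factorization. If $\Phi\ge0$ and all columns of $G-\Phi W$ lie in $\cone(F)$, then the matrix \eqref{eq:gadget} has a simplicial factorization.
\end{lemma}

\begin{proof}
Write $G-\Phi W=FS$ with $S\ge0$. Then $M=\begin{pmatrix}F&\Phi\\0&A\end{pmatrix}\begin{pmatrix}I&S\\0&W\end{pmatrix}$.
\end{proof}

Call a nonnegative matrix with $n$ rows \emph{triangular} if its first $n$ columns form an upper triangular matrix with unit diagonal. We give these columns the same names as the rows. The next lemma is the standard fooling set argument.

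\begin{lemma}\label{lem:tri}
Let $U=AW$ be a simplicial factorization of a triangular matrix. The terms can be named after the rows, and rescaled, so that for all $i,l$,
\[
A(i,i)=W(i,i)=1,\qquad A(i,l)\le U(i,l),\qquad W^i\le U^i .
\]
\end{lemma}

\begin{proof}
A term that contributes to the diagonal entries $(i,i)$ and $(i',i')$, with $i<i'$, also contributes to $U(i',i)=0$. So no term contributes to two diagonal entries. There are $n$ terms, so each diagonal entry comes from exactly one. Name that term $i$ and scale it so that $A(i,i)=1$; then $W(i,i)=1$. Finally $U(i,l)\ge A(i,l)W(l,l)$ and $U^i\ge A(i,i)W^i$.
\end{proof}

\section{General NMF Inside Two Cores}\label{sec:er}

Here we prove the second half of Theorem~\ref{thm:dich}. Let $\wt N$ also have no simplicial factorization, and define $\wt s,\wt t,\wt d,\wt F,\wt g$ from it as above.

\begin{theorem}\label{thm:embed}
Given a rational nonnegative matrix $D$ and an integer $k$ no larger than its dimensions, one can compute in polynomial time a matrix $M$ such that $N$ is a core of $M$, $\wt N$ is a core of $M^T$, and the following holds. Over any subfield of $\mathbb R$, $M$ has a simplicial factorization if and only if $D$ has a nonnegative factorization of inner-dimension $k$.
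\end{theorem}

\subsection{The Reduction}

Scale $D$ so that its entries are at most $1$. Let $P$ be the set of pairs $(u,j)$, where $u$ is a row of $D$ and $j\in[t]$. Let $Q$ be the set of pairs $(w,j)$, where $w$ is a column of $D$ and $j\in[\wt t\,]$. Let $K$ be a further index set of size $k$. Define the $P\times Q$ matrix $D'$ by $D'((u,j),(w,j'))=D(u,w)$. With $J$ denoting an all-ones block, put
\[
U=\begin{pmatrix}I_P&J&D'\\0&I_K&J\\0&0&I_Q\end{pmatrix},
\qquad
M=\begin{pmatrix}F&G&0\\0&U&H\\0&0&\wt F^T\end{pmatrix}.
\]
The column of $G$ indexed by $(u,j)\in P$ is $N_j$, its columns in $K$ equal $|P|\,g$, and its columns in $Q$ are zero. Symmetrically, the row of $H$ indexed by $(w,j)\in Q$ is $(\wt N_j)^T$, its rows in $K$ equal $|Q|\,\wt g^{\,T}$, and its rows in $P$ are zero.

The rank of $M$ is $d+|P|+k+|Q|+\wt d$. Hence the top $s$ rows show that $N$ is a core of $M$, and the last $\wt s$ columns show that $\wt N$ is a core of $M^T$.

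\subsection{Completeness and Soundness}

\begin{lemma}
If $D$ has a nonnegative factorization of inner-dimension $k$, then $M$ has a simplicial factorization.
\end{lemma}

\begin{proof}
By repeating rows and columns we get $D'=XY$ with $X,Y\ge0$ of inner-dimension $k$. Scale each nonzero column of $X$ to have largest entry $1$, and replace by zero any row of $Y$ whose column of $X$ is zero. Now all entries of $X$ and $Y$ are at most $1$. So $U=AW$ for the nonnegative matrices
\[
A=\begin{pmatrix}I&X&0\\0&I&J-Y\\0&0&I\end{pmatrix},\qquad
W=\begin{pmatrix}I&J-X&0\\0&I&Y\\0&0&I\end{pmatrix}.
\]
Let $\Phi$ have column $N_j$ at each $(u,j)\in P$ and zeros elsewhere. Then $\Phi W$ agrees with $G$ on $P$ and on $Q$. By \eqref{eq:fill} applied to the columns in $K$, we have $G=\Phi W+FS$ with $S\ge0$. Symmetrically, let $\Psi$ have row $(\wt N_j)^T$ at each $(w,j)\in Q$ and zeros elsewhere. Then $H=A\Psi+\wt S\wt F^T$ with $\wt S\ge0$. Since $P$ and $Q$ are disjoint, $\Phi\Psi=0$. Therefore
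\[
M=\begin{pmatrix}F&\Phi&0\\0&A&\wt S\\0&0&I\end{pmatrix}
\begin{pmatrix}I&S&0\\0&W&\Psi\\0&0&\wt F^T\end{pmatrix},
\]
and the inner-dimension is $\rank(M)$.
\end{proof}

\begin{lemma}
If $M$ has a simplicial factorization, then $D$ has a nonnegative factorization of inner-dimension $k$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sound} to $M$. This discards $d$ terms and leaves a simplicial factorization of
\[
\begin{pmatrix}U&H\\0&\wt F^T\end{pmatrix}.
\]
Apply the lemma again to the transpose of this matrix. This discards $\wt d$ terms, all of which vanish on the columns of $U$, and leaves a simplicial factorization $U=AW$. Normalize it as in Lemma~\ref{lem:tri}.

Fix a row $u$ of $D$, and take $c_j=(u,j)$ in the first application. We obtain a term that is positive in some column $\bar u=(u,j)$ and whose row of $W$ vanishes on $Q$. Being positive in a column of $U$, it was not discarded in the second step. Column $\bar u$ of $U$ is a unit vector and $W^l\le U^l$, so it is the term named $\bar u$. Thus $W^{\bar u}$ vanishes on $Q$. In the same way, the second application shows that each column $w$ of $D$ has a copy $\bar w\in Q$ such that $A_{\bar w}$ vanishes on $P$.

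Now consider $D(u,w)=\sum_lA(\bar u,l)W(l,\bar w)$. For $l\in P$ we have $A(\bar u,l)=0$ unless $l=\bar u$, and $W(\bar u,\bar w)=0$. For $l\in Q$ we have $W(l,\bar w)=0$ unless $l=\bar w$, and $A(\bar u,\bar w)=0$. Only the $k$ terms in $K$ remain, and they factor $D$.
\end{proof}

Neither proof leaves the field containing the given factorization, so Theorem~\ref{thm:embed} follows.

Shitov \cite[Theorem 2]{Shi16} proved that it is $\ER$-complete to decide, given a rational nonnegative $D$ and an integer $k$, whether $D$ has nonnegative rank at most $k$. Since SF is a special case of that problem, Theorem~\ref{thm:embed} completes the proof of Theorem~\ref{thm:dich}.

For Corollary~\ref{cor:full}, take $N=\wt N=N(1)$. Then $M$ is square and its rank is one less than its order. For the last assertion, let $k=5$ and let $D$ be the rational $6\times11$ matrix of Chistikov, Kiefer, Maru\v{s}i\'c, Shirmohammadi and Worrell \cite[Theorem 2]{CKMSW}. Its nonnegative rank is $5$ over $\mathbb R$ and $6$ over $\mathbb Q$.

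\section{The Exponent for a Fixed Core}\label{sec:eth}

The reduction above makes the rank large. To prove Theorem~\ref{thm:eth} we instead encode the following problem using only $O(k)$ rows.

\begin{definition}[$k^2$-SUM]
Given rationals $0\le p_1<\dots<p_\ell\le1$ and $0\le T\le k^2$, decide whether $T$ is a sum of exactly $k^2$ numbers from the list, with repetition allowed.
\end{definition}

\subsection{Forcing a Discrete Choice}

The columns of $U$ will impose linear inequalities on each row of $A$. We use them to describe a polygon inscribed in a parabola. Put $q_0=-p_1$, $q_h=p_h$ for $1\le h\le\ell$, and $q_{\ell+1}=2$. For $0\le h\le\ell$ let
\[
\alpha_h=q_h+q_{h+1},\qquad\beta_h=1+q_hq_{h+1}.
\]
These numbers lie in $[0,3]$.

\begin{claim}\label{cl:poly}
Let $\xi\in[0,1]$. Then $\min_h(\beta_h-\alpha_h\xi)\le1-\xi^2$, with equality if and only if $\xi$ is in the list.
\end{claim}

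\begin{proof}
We have $\beta_h-\alpha_h\xi=1-\xi^2+(\xi-q_h)(\xi-q_{h+1})$. If $\xi$ is in the list, the product is nonnegative for all $h$ and zero for some $h$. Otherwise $\xi$ lies strictly between two consecutive $q$'s, and that product is negative.
\end{proof}

We will place each of $2k^2$ points $(\xi_{ij},\xi'_{ij})$ and $(\eta_{ij},\eta'_{ij})$ in this polygon. One further inequality, involving $\sum\xi_{ij}\eta_{ij}$, will push them all onto the parabola.

\subsection{The Reduction}

The triangular matrix $U$ has $n=5k+t+3$ rows in four layers, listed from the top:
\begin{itemize}
\item \emph{checkers} $z_1,\dots,z_t$;
\item rows $x_0,x_1,\dots,x_k$;
\item rows $y_1,\dots,y_k$;
\item \emph{base} rows $u_1,\dots,u_k$, $v_1,\dots,v_k$, $w_1,\dots,w_k$, $\sigma$ and $\omega$.
\end{itemize}
Let $B_1=15k^3$ and $B_0=(k+1)B_1$. In the first $n$ columns, the nonzero entries off the diagonal are as follows.
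\begin{itemize}
\item Each checker has $1$ in the columns $x_0,\dots,x_k$, and $B_0$ in every column $y_j$ and every base column.
\item Each $x_i$ has $1$ in every column $y_j$ and $B_1$ in every base column, except that $x_0$ has $0$ in the columns $u_1,\dots,u_k$ and $\sigma$.
\item Each $y_j$ has $1$ in every column $v_i$ and $w_i$.
\end{itemize}
The other columns are given by the table, where $i,j\in[k]$ and $0\le h\le\ell$. A lone number fills its whole layer, and entries not mentioned are zero.
\begin{center}\small
\begin{tabular}{l|c|c|c|c|c}
column & checkers & $x_0$ & $x_1,\dots,x_k$ & $y_1,\dots,y_k$ & base rows\\\hline
$c^1_{jh}$ & $B_0$ & $B_1$ & $\beta_h$ & $\alpha_h$ in $y_j$ & $1$ in $u_j$\\
$c^2_{ih}$ & $B_0$ & $B_1$ & $B_1$ & $\beta_h$ & $\alpha_h$ in $v_i$; $1$ in $w_i$\\
$c^3_i$ & $B_0$ & $B_1$ & $2k$ in $x_i$, else $B_1$ & $2$ & $2$ in $v_i$; $1$ in $\omega$\\
$c^4$ & $B_0$ & $k^2$ & $B_1$ & $k$ & $1$ in $w_1,\dots,w_k,\omega$\\
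$c^5$ & $0$ & $k$ & $k$ & $1$ & $1$ in $\sigma$\\
$c^6$ & $k^2-T$ & $k$ & $k$ & $1$ & $0$\\
$c^7$ & $4k^3+2T$ & $4k^2$ & $4k^2$ & $0$ & $1$ in $u_1,\dots,u_k,\omega$
\end{tabular}
\end{center}

Let $Z=\{x_0,\dots,x_k,c^5,c^6,c^7\}$. Define $M$ by \eqref{eq:gadget}, where $G_{z_j}=N_j$, $G_c=0$ for $c\in Z$, and $G_c=tB_0\,g$ for all other $c$. Then $M$ has core $N$, rank $5k+t+d+3$, and $O(k\ell)$ columns.

Consider any $A\ge0$ with unit diagonal and $A(i,l)\le U(i,l)$, and let $W=A^{-1}U$. We name some entries of $A$. For $0\le i\le k$ and $j\in[k]$ let
\[
\xi_{ij}=A(x_i,y_j),\quad\xi'_{ij}=A(x_i,u_j),\quad\sigma_i=A(x_i,\sigma),\quad\omega_i=A(x_i,\omega),
\]
and for $i,j\in[k]$ let
\[
\eta_{ij}=A(y_j,v_i),\quad\eta'_{ij}=A(y_j,w_i).
\]
The bound $A(i,l)\le U(i,l)$ gives $\xi_{ij},\eta_{ij}\le1$ and $\xi'_{0j}=\sigma_0=0$.

We compute $W$ from the bottom up, using $W^i=U^i-\sum_{l\ne i}A(i,l)W^l$. The base rows of $W$ equal those of $U$. In columns $c^1_{jh},c^5,c^6,c^7$ the rows $y_1,\dots,y_k$ also equal those of $U$. For $i,j\in[k]$,
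\begin{align}
W(y_j,c^2_{ih})&=\beta_h-\alpha_h\eta_{ij}-\eta'_{ij},\label{w2}\\
W(y_j,c^3_i)&=2-2\eta_{ij},\qquad W(y_j,c^4)=k-\textstyle\sum_i\eta'_{ij},\label{wy}\\
W(x_i,c^1_{jh})&=\beta_h-\alpha_h\xi_{ij}-\xi'_{ij},\label{w1}\\
W(x_i,c^3_i)&=2k-2\textstyle\sum_j\xi_{ij}(1-\eta_{ij})-\omega_i-2A(x_i,v_i),\label{w3}\\
W(x_0,c^4)&=k^2-\textstyle\sum_j\xi_{0j}\big(k-\sum_i\eta'_{ij}\big)-\omega_0-\sum_iA(x_0,w_i).\label{w4}
\end{align}
For $0\le i\le k$,
\begin{align}
W(x_i,c^5)&=k-\textstyle\sum_j\xi_{ij}-\sigma_i,\qquad W(x_i,c^6)=k-\sum_j\xi_{ij},\label{w56}\\
W(x_i,c^7)&=4k^2-\textstyle\sum_j\xi'_{ij}-\omega_i.\label{w7}
\end{align}
Below, a sum over $i,j$ runs over $[k]\times[k]$.

\subsection{Completeness and Soundness}

\begin{lemma}
If the $k^2$-SUM instance has a solution, then $M$ has a simplicial factorization.
\end{lemma}

\begin{proof}
Arrange the solution as $(\xi_{ij})_{i,j\in[k]}$. For $i,j\in[k]$ set
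\[
\eta_{ij}=\xi_{ij},\quad\xi'_{ij}=\eta'_{ij}=1-\xi_{ij}^2,\quad\sigma_i=k-\sum_j\xi_{ij},\quad\omega_i=2k-2\sum_j\xi_{ij}(1-\xi_{ij}).
\]
Set $\xi_{0j}=1$ and $\omega_0=\sum_{i,j}\eta'_{ij}$. Set $A(z,x_i)=1$ for every checker $z$ and $0\le i\le k$. All other entries of $A$ off the diagonal are zero.

We check that $W\ge0$. The entries \eqref{w2} and \eqref{w1} are nonnegative by Claim~\ref{cl:poly}. The entries \eqref{w3}, \eqref{w4} and $W(x_i,c^5)$ are zero, and the rest of \eqref{wy}, \eqref{w56} and \eqref{w7} are clearly nonnegative. In the first $n$ columns, the rows $x_i$ and $y_j$ have nonnegative entries wherever $U$ has a $0$ or a $1$. Where $U$ has $B_1$, we subtract at most $5k^2\cdot3k=B_1$: the off-diagonal entries in row $x_i$ of $A$ sum to at most $5k^2$, and the entries in the two lower layers of $W$ are at most $3k$.

For a checker we have $W^z=U^z-\sum_{i=0}^kW^{x_i}$. This is nonnegative wherever $U^z$ equals $B_0$. It is zero in the columns $x_i$ and $c^5$. It is zero in column $c^6$ because $\sum_{i,j}\xi_{ij}=T$. It is zero in column $c^7$ because
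\[
\sum_{i,j}\xi'_{ij}+\sum_{i=0}^k\omega_i=2\sum_{i,j}(1-\xi_{ij}^2)+2k^2-2T+2\sum_{i,j}\xi_{ij}^2=4k^2-2T .
\]
So $U=AW$ is a simplicial factorization in which every $W^z$ vanishes on $Z$. Now apply Lemma~\ref{lem:complete}, with $\Phi_{z_j}=N_j$ and all other columns of $\Phi$ zero. Its hypothesis holds by \eqref{eq:fill}.
\end{proof}

\begin{lemma}
If $M$ has a simplicial factorization, then the $k^2$-SUM instance has a solution.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:sound} and~\ref{lem:tri} give a normalized factorization $U=AW$, and a term that is positive in some column $z_j$ and vanishes on $Z$. Column $z_j$ of $U$ is a unit vector, so this term is the checker $z=z_j$ itself. Hence
\[
U(z,c)=\sum_{l\ne z}A(z,l)W(l,c)\qquad\text{for all }c\in Z .
\]
We use this equation for each column of $Z$ in turn.

Column $x_i$ gives $A(z,x_i)=1$.

In column $c^5$ the left side is zero. Since $W(y_j,c^5)=1$, we get $A(z,y_j)=0$ for all $j$. We also get $W(x_0,c^5)=0$. Since $\sigma_0=0$ and $\xi_{0j}\le1$, this forces $\xi_{0j}=1$ for all $j$.

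Column $c^6$ now reads $k^2-T=\sum_{i=1}^k(k-\sum_j\xi_{ij})$, so $\sum_{i,j}\xi_{ij}=T$.

Column $c^7$ gives $4k^3+2T\ge\sum_{i=0}^kW(x_i,c^7)$, which by \eqref{w7} means
\begin{equation}\label{eq:score}
\sum_{i,j}\xi'_{ij}+\sum_{i=0}^k\omega_i\ \ge\ 4k^2-2T .
\end{equation}

On the other hand, $W\ge0$. By \eqref{w1}, \eqref{w2} and Claim~\ref{cl:poly}, we have $\xi'_{ij}\le1-\xi_{ij}^2$ and $\eta'_{ij}\le1-\eta_{ij}^2$. By \eqref{w4} and \eqref{w3},
\[
\omega_0\le\sum_{i,j}\eta'_{ij},\qquad\sum_{i=1}^k\omega_i\le2k^2-2T+2\sum_{i,j}\xi_{ij}\eta_{ij}.
\]
So the left side of \eqref{eq:score} is at most $4k^2-2T-\sum_{i,j}(\xi_{ij}-\eta_{ij})^2$, and all of these inequalities must be tight. In particular $\xi'_{ij}=1-\xi_{ij}^2$. By \eqref{w1} and Claim~\ref{cl:poly}, every $\xi_{ij}$ with $i,j\in[k]$ is in the list.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
We use the standard split-and-list argument. By the sparsification lemma \cite{IPZ} and the textbook reduction from 3-SAT, ETH gives a $\gamma>0$ such that Subset Sum with $\nu$ nonnegative integers of $O(\nu)$ bits cannot be solved in time $O(2^{\gamma\nu})$.

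Fix $k$ and split the integers into $k^2$ nearly equal groups, numbered from $0$. Let $\Lambda$ exceed both the target and $k^2$ times the sum of all the integers. For each group $i$, list every subset sum of that group plus $\Lambda(k^2+1)^i$. Add $\Lambda\sum_i(k^2+1)^i$ to the target. Adding $k^2$ list entries causes no carries between these positions, so the new target can be reached only by taking one entry from each group. After scaling, we have an equivalent instance of $k^2$-SUM (if $T>k^2$, the answer is no). The resulting matrix has $|M|\le2^{\nu/k^2}\poly(\nu)$.

Given a large $r$, choose $k$ maximal with $5k+t+d+3\le r$. Take the direct sum of $M$ with an identity matrix to make the rank exactly $r$. This changes neither the core nor the answer, and $r\le6k$. An algorithm with running time $O(|M|^{\delta r^2})$ would solve Subset Sum in time $2^{36\delta\nu}\poly(\nu)$. This is impossible for $\delta<\gamma/36$.
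\end{proof}

\section{Allowing Error}\label{sec:noise}

We now prove Theorem~\ref{thm:gap}. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $N$. We start from H\r{a}stad's theorem \cite{Has}: for formulas in which each clause has three literals on distinct variables, it is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies $9/10$ of the clauses.

\subsection{The Reduction}

Let the formula have $k$ clauses. For a variable $v$ in a clause $C$, let $b(C,v)\in\{0,1\}$ be the value of $v$ that satisfies $C$. Let $\deg(v)$ be the number of clauses containing $v$.

The matrix $U$ has $t$ rows $(C,j)$ for each clause, then a row $v$ for each variable, and finally rows $(v,0)$, $(v,1)$ and one row $*$. It has a column for each row and one more column $\dagger$. With $\e_c$ denoting a unit row vector,
\begin{align*}
U^{(C,j)}&=\e_{(C,j)}+\e_*+\textstyle\sum_{v\in C}\big(\e_v+\e_{(v,1-b(C,v))}\big),\\
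U^v&=\e_v+\e_{(v,0)}+\e_{(v,1)}+\e_*+\e_\dagger,\\
U^{(v,b)}&=\e_{(v,b)}+\e_\dagger,\qquad U^*=\e_*+\e_\dagger .
\end{align*}
This matrix is triangular. Define $M$ by \eqref{eq:gadget}, with
\[
G_{(C,j)}=N_j/k,\qquad G_*=G_\dagger=0,\qquad G_v=G_{(v,0)}=G_{(v,1)}=\frac{t\deg(v)}{k}\,g .
\]
Then $M$ has core $N$, and one more column than its rank $r$. Rows of $U$ have $\ell_1$ norm at most $8$, and the top rows have norm $O(1)$.

Column $\dagger$ allows row $v$ to subtract only one of the rows $(v,0)$ and $(v,1)$, which amounts to choosing a value. The gadget makes a clause row give up its entry in column $*$, and it can do so only by subtracting a variable whose value satisfies it.

\subsection{Completeness and Soundness}

\begin{lemma}
If the formula is satisfiable, then $M$ has a simplicial factorization whose second factor is $\Omega(1)$-robust simplicial.
\end{lemma}

\begin{proof}
Let $b(\cdot)$ be a satisfying assignment. Keep $W^{(v,b)}=U^{(v,b)}$ and $W^*=U^*$, and put
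\[
W^v=U^v-U^{(v,b(v))}=\e_v+\e_{(v,1-b(v))}+\e_* .
\]
For each clause $C$ choose $v\in C$ with $b(v)=b(C,v)$, and put $W^{(C,j)}=U^{(C,j)}-W^v$. This row is nonnegative and vanishes in columns $*$ and $\dagger$. Each row of $U$ is a sum of at most two rows of $W$, so we have a simplicial factorization of $U$. By \eqref{eq:fill}, Lemma~\ref{lem:complete} applies with $\Phi_{(C,j)}=N_j/k$ and all other columns of $\Phi$ zero.

The resulting second factor $W'$ has row norms between $1$ and $O(1)$. Without column $\dagger$ it equals $I+Y$ with $Y^3=0$, so its inverse $I-Y+Y^2$ also has row norms $O(1)$. Hence $\norm{xW'}_1=\Omega(\norm{x}_1)$ for every row vector $x$, and this remains true after the rows of $W'$ are normalized. Taking $x$ to be a unit vector minus a convex combination of the other unit vectors proves robustness.
\end{proof}

For soundness, suppose $A,W\ge0$ have inner-dimension $r$ and $\norm{M^i-(AW)^i}_1\le\epsilon$ for all $i$, where $\epsilon>0$ is a sufficiently small constant. We may assume that every row of $W$ has $\ell_1$ norm $1$. (A zero row can be replaced by any unit vector once its column of $A$ is set to zero.) Then row $i$ of $A$ sums to at most $9$ if $i$ is a row of $U$, and to $O(1)$ if it is a top row.

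For a row $i$ of $U$, let $Z_i$ be the set of columns where $M^i$ is zero, and write $W(l,Z_i)=\sum_{c\in Z_i}W(l,c)$. The first two claims are a robust form of Lemma~\ref{lem:tri}.

\begin{claim}\label{cl:name}
To the rows $i$ of $U$ one can assign distinct terms, which we also name $i$, such that $W(i,i)\ge1/36$ and $W(i,Z_i)\le4\epsilon$.
\end{claim}

\begin{proof}
We have
\[
\sum_lA(i,l)\Big(W(l,i)-\frac1{36}-\frac{W(l,Z_i)}{4\epsilon}\Big)\ge(1-\epsilon)-\frac14-\frac14>0 .
\]
So some term $l$ makes the bracket positive, and it satisfies both bounds. If $i$ precedes $i'$, then column $i$ lies in $Z_{i'}$. Since $4\epsilon<1/36$, the terms chosen for $i$ and $i'$ differ.
\end{proof}

Let $E$ be the set of the $d$ terms that received no name.

\begin{claim}\label{cl:supp}
For a row $i$ of $U$, the entries $A(i,l)$ with $l\in E$ or $U(i,l)=0$ sum to $O(\epsilon)$. Consequently, for $l=(v,b)$ and for $l=*$, the row $W^l$ is within $O(\epsilon)$ of $(\e_l+\e_\dagger)/2$ in $\ell_1$ norm.
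\end{claim}

\begin{proof}
Row $i$ of $AW$ has mass at most $\epsilon$ on $Z_i$. It suffices to show that each term $l$ in question has $W(l,Z_i)=\Omega(1)$. For a named term with $U(i,l)=0$, this follows from $W(l,l)\ge1/36$.

Now consider $E$. Named terms have mass at most $4\epsilon$ on the first $d$ columns. So $F=A'W'+O(\epsilon)$, where $A'$ is the block of $A$ in the top rows and the columns $E$, and $W'$ is the $d\times d$ block of $W$ in the rows $E$ and the first $d$ columns. Since $F$ has rank $d$ and $A'$ has entries $O(1)$, the least singular value of $W'$ is $\Omega(1)$. So every row of $W'$ has norm $\Omega(1)$, and the first $d$ columns lie in $Z_i$.

For $l=(v,b)$ or $l=*$, the first statement gives $A(l,l)W^l=\e_l+\e_\dagger+O(\epsilon)$. Taking norms gives $A(l,l)=2+O(\epsilon)$, and the second statement follows.
\end{proof}

Say that a variable $v$ \emph{takes the value} $b$ if $W(v,(v,b))\le7\epsilon$.

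\begin{claim}\label{cl:cons}
No variable takes both values.
\end{claim}

\begin{proof}
Suppose $v$ takes the value $b$. By Claim~\ref{cl:supp}, the terms other than $(v,b)$ contribute $O(\epsilon)$ to the entry $U(v,(v,b))=1$. Hence $A(v,(v,b))\ge2-O(\epsilon)$, and term $(v,b)$ contributes at least $1-O(\epsilon)$ to the entry $U(v,\dagger)=1$. This cannot happen for both values of $b$.
\end{proof}

For a clause $C$, let $\mu_C=\min_jW((C,j),*)$.

\begin{claim}\label{cl:sat}
If $\mu_C\le1/18$, then some $v\in C$ takes the value $b(C,v)$.
\end{claim}

\begin{proof}
Let $i=(C,j)$ attain the minimum, and consider the contributions to $U(i,*)=1$. Term $i$ contributes at most $9/18$. Since $U(i,\dagger)=0$ and $W(*,\dagger)=1/2+O(\epsilon)$, we have $A(i,*)=O(\epsilon)$. By Claim~\ref{cl:supp}, the other terms, apart from the three variables of $C$, contribute $O(\epsilon)$ in total. So $A(i,v)\ge1/7$ for some $v\in C$. Row $i$ of $U$ is zero in column $(v,b(C,v))$, and therefore $W(v,(v,b(C,v)))\le7\epsilon$.
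\end{proof}

The last claim is a robust form of Lemma~\ref{lem:sound}.

\begin{claim}\label{cl:avg}
$\frac1k\sum_C\mu_C=O(\epsilon)$.
\end{claim}

\begin{proof}
In this proof $\norm{\cdot}$ is the sum of the absolute values of the entries. The matrices of nonnegative rank at most $d$ form a closed set, since one factor can be normalized and the other is then bounded. So $N$ has distance $\Delta>0$ from this set.

Write the block of $AW$ in the top rows and the columns $(C,1),\dots,(C,t)$ as $P_C+Q_C+R_C$. Here $P_C$ comes from the terms in $E$, the $j$th column of $Q_C$ comes from term $(C,j)$, and $R_C$ is the rest. A named term has mass at most $4\epsilon$ on the clause columns other than its own. Hence the numbers
\[
\epsilon_C=\norm{R_C}+\norm{N/k-P_C-Q_C-R_C}
\]
sum to $O(\epsilon)$. Since $P_C$ has nonnegative rank at most $d$, we get $\norm{Q_C}\ge\Delta/k-\epsilon_C$.

Let $a_{C,j}$ be the sum of the top $s$ entries of $A_{(C,j)}$. Then $\sum_ja_{C,j}\ge\norm{Q_C}$. The top rows of $M$ are zero in column $*$, so
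\[
s\epsilon\ \ge\ \sum_{C,j}a_{C,j}\,W((C,j),*)\ \ge\ \sum_C\Big(\frac\Delta k-\epsilon_C\Big)\mu_C\ \ge\ \frac\Delta k\sum_C\mu_C-O(\epsilon).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By Claim~\ref{cl:cons}, there is an assignment that gives each variable the value it takes, if any. By Claims~\ref{cl:sat} and~\ref{cl:avg} and Markov's inequality, it satisfies all but an $O(\epsilon)$ fraction of the clauses. For small enough $\epsilon$ this is at least $9/10$ of them. All rows of $M$ have norm $O(1)$, so for a small enough constant $c$, relative error $c$ in every row implies absolute error at most $\epsilon$.
\end{proof}

\section*{Concluding Remarks}

Separability can be relaxed gradually in norm, but not in the number of loners. One extra loner brings back the worst-case complexity class and the worst-case exponent. An algorithm that goes beyond separability must therefore use more than the linear dependencies among the rows, or a fixed cone containing the dependent ones.

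We leave two quantitative questions. The constant $c$ in Theorem~\ref{thm:gap} is small; for the parallelogram, can any efficient algorithm guarantee a smaller error than one that approximates the four dependent rows by themselves? And the instances of Section~\ref{sec:eth} use numbers with about $r^2\log m$ bits; does the exponent remain $\Omega(r^2)$ for matrices with $r+1$ rows and integer entries bounded by a fixed polynomial in $m$?

\end{document}
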